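# On the Monotonicity of Exact Inference in the Cuts of a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In a standard model of structured prediction, binary node labels must be recovered from noisy observations on the edges and nodes of a graph. The known guarantees improve as the cuts of the graph grow. We ask whether the optimal probability of exact recovery does the same. It does not: at every noise level, a graph can be strictly worse than another although each of its cuts is at least as large. Our main result is that monotonicity holds once the cuts are larger by a factor of 150. The comparison has no error term, and it holds for every number of nodes, noise level and prior. It extends to arbitrary binary codes on the binary symmetric channel. We also show that the factor one suffices when the numbers of observations are Poisson, or when one graph can be routed in the other along edge-disjoint paths. As a consequence, the single-node minimax bound of Lee, Bello and Honorio multiplies over all nodes.

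## 1 Introduction

Many prediction tasks, from image segmentation to community detection, call for a joint labeling of the nodes of a graph. Globerson et al. (2015) proposed a simple model for the inference step. Each edge reports, with some noise, whether its endpoints have the same label, and each node may also give a noisy report of its own label.

Globerson et al. (2015) and Foster et al. (2018) studied the Hamming error in this model. For exact recovery, Abbe et al. (2014) and Chen et al. (2016) gave conditions in terms of degrees and cuts, and Bello and Honorio (2019) analyzed a semidefinite relaxation. Lee et al. (2021) bounded the optimal probability of exact recovery from both sides, using the maximum degree, the number of edges and the Cheeger constant.

In their Remark 1, Lee et al. observe that one of their lower bounds on the error increases with the Cheeger constant. They regard this as a weakness of the bound, since a better connected graph should make inference easier. This paper examines that expectation under the strongest hypothesis on cuts. *If every cut of $\mathcal G$ is at least as large as the same cut of $\mathcal H$, is exact recovery at least as likely on $\mathcal G$?* The results above do not answer this, since they compare bounds or asymptotic thresholds and not the probabilities themselves.

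The closest comparison theorem concerns Gaussian noise. Mourtada (2023) extended the Sudakov–Fernique inequality to the Wills functional. His result implies that moving equally likely signals apart cannot lower the probability of identifying them. Flip noise lacks the rotation invariance of Gaussian noise, and the related results for it concern expected suprema of Bernoulli processes (Bednorz and Latała, 2014; Liu and Zadik, 2026). These describe our problem only to first order as the noise level tends to $1/2$, and only up to a multiplicative constant.

We first show that the answer is negative at every noise level. We then prove that it becomes positive when the cuts are larger by a universal constant factor. The proof bounds the success probability above and below by one functional of the cut sizes, with the constant inside the functional and no loss outside it. We use the rate–distortion approach to chaining of Liu (2025), and the idea of Zadik (2026) and Liu and Zadik (2026) of bounding a supremum from below by Bayes risks. Finally, we identify two cases in which no constant is lost, and we deduce product bounds that strengthen the single-node bounds of Lee et al.

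Section 2 sets up the problem. Section 3 treats edge observations alone, and Section 4 allows node observations and arbitrary side information. Section 5 lists open questions. The theorems are proved in the appendix.

## 2 Preliminaries

### 2.1 Exact Inference Problem

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a known graph on $\mathcal V=\{1,\dots,n\}$. Parallel edges are allowed and loops are not. The label vector $y^*$ is uniform on $\{-1,1\}^n$. For an edge $e$ with endpoints $i,j$, the observation $X_e$ equals $y_i^*y_j^*$, flipped with probability $p$. For a node $i$, the observation $c_i$ equals $y_i^*$, flipped with probability $q$. All flips are independent, and $p,q\in(0,\frac12)$.

In Regime I only $X$ is given, and $\mathsf P_{\rm I}(\mathcal G)$ is the largest probability of recovering $y^*$ up to a global sign. In Regime II both $X$ and $c$ are given, and $\mathsf P_{\rm II}(\mathcal G)$ is the largest probability of recovering $y^*$. Maximum likelihood with uniform tie-breaking attains both, and their complements are the minimax errors.

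For a weight function $F:\{-1,1\}^n\to[0,\infty)$, define
$$\mathsf P(\mathcal G,F):=\sum_x\max_y F(y)\,\mathbb P(X=x\mid y).$$
If $F$ is a prior, this is the optimal success probability under that prior. In particular,
$$\mathsf P_{\rm I}(\mathcal G)=\mathsf P(\mathcal G,F_0),\qquad \mathsf P_{\rm II}(\mathcal G)=\sum_c\mathsf P(\mathcal G,F_c),\tag{1}$$
where $F_0$ is uniform on $\{y:y_1=1\}$ and $F_c(y)=2^{-n}\mathbb P(c\mid y)$. A comparison that holds for every $F$ therefore holds in both regimes.

### 2.2 Graph Terminology

We write $\Delta_i$ for the degree of node $i$, and $\operatorname{cut}_{\mathcal G}(S)$ for the number of edges with exactly one endpoint in $S$. The Cheeger constant is
$$\phi_{\mathcal G}=\min_{1\le|S|\le n/2}\frac{\operatorname{cut}_{\mathcal G}(S)}{|S|}.$$
We compare graphs on the same nodes in two ways.

1. $\mathcal G$ *$C$-dominates* $\mathcal H$ if $\operatorname{cut}_{\mathcal G}(S)\ge C\operatorname{cut}_{\mathcal H}(S)$ for every $S\subseteq\mathcal V$.
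2. $\mathcal H$ is *routable* in $\mathcal G$ if each edge of $\mathcal H$ can be assigned a path in $\mathcal G$ between its endpoints, so that the paths are edge-disjoint.

If $\mathcal H$ is routable in $\mathcal G$, then $\mathcal G$ 1-dominates $\mathcal H$. This in turn implies $\phi_{\mathcal G}\ge\phi_{\mathcal H}$.

### 2.3 Other Notation

Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. Set
$$\beta:=\tfrac12\log\tfrac{1-p}{p},\qquad \theta:=1-2p=\tanh\beta,\qquad C_p:=\min\Big\{150,\ \frac{2\beta}{\log\cosh\beta}\Big\}.$$
Thus $C_p\le150$ for all $p$, and $C_p\to2$ as $p\to0$.

Let $f_1(k)$ be the Bayes error for one uniform bit observed $k$ times with noise $p$. Let $f_2(k)$ be the Bayes error when one further observation with noise $q$ is added. The bounds that Lee et al. obtain from Assouad's lemma are $f_1(\Delta_{\max})$ and $f_2(\Delta_{\max})$.

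## 3 Regime I: Edge Observations Only

### 3.1 Failure of Monotonicity

We begin with a counterexample.

**Theorem 1.** *Let $\mathcal G_0$ be the 4-cycle with every edge doubled, and let $\mathcal H_0$ be the complete graph on the same nodes. Then $\mathcal G_0$ 1-dominates $\mathcal H_0$, but for every $p\in(0,\frac12)$,*
$$\mathsf P_{\rm I}(\mathcal H_0)-\mathsf P_{\rm I}(\mathcal G_0)=p^2(1-p)^4(1-2p)>0.$$
*Moreover, for every $p$ and every $K$, there are connected simple graphs such that $\mathcal G$ 1-dominates $\mathcal H$ and $\mathsf P_{\rm I}(\mathcal H)>K\,\mathsf P_{\rm I}(\mathcal G)$.*

The proof counts cosets of the cut space (Appendix A.2). Since $\mathsf P_{\rm II}\to\mathsf P_{\rm I}/2$ as $q\to\frac12$, the same graphs are counterexamples in Regime II when $q$ is close enough to $\frac12$.

### 3.2 Monotonicity up to a Constant

The cuts nevertheless determine the success probability up to a constant rescaling. Define
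$$Z_{\mathcal G}(s):=\sum_{S\subseteq\mathcal V\setminus\{1\}}e^{-s\operatorname{cut}_{\mathcal G}(S)},$$
which is the partition function of the ferromagnetic Ising model on $\mathcal G$. We evaluate it at a random value of $s$. Let $T$ take values in $[\theta,1)$, with
$$\mathbb P(T>t)=\tau(t):=\frac{\beta(1-t^2)}{2t}\quad(\theta\le t\le1),\qquad\text{and let}\quad \eta:=-\tfrac12\log(1-T^2).\tag{2}$$
This is a valid law, because $\tau$ decreases from $\tau(\theta)=\beta/\sinh 2\beta\le\frac12$ to $0$. The remaining mass sits at $\theta$. Note that $\eta\ge\log\cosh\beta$.

**Theorem 2.** *For every graph $\mathcal G$ and every $p\in(0,\frac12)$,*
$$\exp\big(-\mathbb E\log Z_{\mathcal G}(\eta)\big)\ \le\ \mathsf P_{\rm I}(\mathcal G)\ \le\ \exp\big(-\mathbb E\log Z_{\mathcal G}(C_p\eta)\big).$$

The lower bound comes from varying the noise level, and the upper bound from chaining (Appendices A.1 and A.3).

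**Corollary 1 (Monotonicity).** *If $\mathcal G$ $C_p$-dominates $\mathcal H$, then $\mathsf P_{\rm I}(\mathcal G)\ge\mathsf P_{\rm I}(\mathcal H)$.*

*Proof.* We have $Z_{\mathcal G}(s)\le Z_{\mathcal H}(C_ps)$ for all $s\ge0$. Apply the lower bound to $\mathcal G$ and the upper bound to $\mathcal H$. ∎

**Dependence on the Noise Level.** The factor $2\beta/\log\cosh\beta$ follows from a one-scale argument in the style of Haussler and Opper (1997). It grows like $4/(1-2p)$ as $p\to\frac12$, and the main work is to replace it by an absolute constant. This range matters for dense graphs. On the complete graph, the threshold for exact recovery occurs when $1-2p$ has order $\sqrt{(\log n)/n}$.

### 3.3 Illustration

The two graphs of Theorem 1 compare as follows.

| Graph | Sizes of the seven cuts | $p=0.1$ | $p=0.25$ | $p=0.4$ |
|---|---|---|---|---|
| $\mathcal G_0$ | 4, 4, 4, 4, 4, 4, 8 | 0.8870 | 0.5438 | 0.2499 |
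| $\mathcal H_0$ | 3, 3, 3, 3, 4, 4, 4 | 0.8923 | 0.5537 | 0.2540 |

Graphs on two nodes show why Theorem 2 averages over $s$. For a single edge, the equation $\mathsf P_{\rm I}=1/Z(s)$ holds at $s=2\beta$. For $m$ parallel edges, its solution tends to $\log\cosh\beta$ as $m\to\infty$. The ratio of these two values is unbounded as $p\to\frac12$, so no single $s$ describes all graphs up to a constant.

## 4 Regime II: Edge and Node Observations

Given the node observations, the labels are no longer uniform. We therefore work with an arbitrary weight function $F$, which by (1) covers both regimes.

### 4.1 Monotonicity up to a Constant

The result does not need the graph structure. For a finite set $\mathcal Y$ and a map $a:\mathcal Y\to\{-1,1\}^m$, let $d_a(y,y')$ be the Hamming distance between $a(y)$ and $a(y')$. Define $\mathsf P(a,F)$ as in Section 2.1, with $X$ obtained by flipping each coordinate of $a(y)$ with probability $p$.

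**Theorem 3.** *Let $a:\mathcal Y\to\{-1,1\}^m$ and $b:\mathcal Y\to\{-1,1\}^{m'}$ satisfy $d_b(y,y')\ge C_p\,d_a(y,y')$ for all $y,y'$. Then*
$$\mathsf P(b,F)\ge\mathsf P(a,F)\qquad\text{for every }F:\mathcal Y\to[0,\infty).$$
*In particular, if $\mathcal G$ 150-dominates $\mathcal H$, then $\mathsf P(\mathcal G,F)\ge\mathsf P(\mathcal H,F)$ for all $p$ and $F$, and $\mathsf P_{\rm II}(\mathcal G)\ge\mathsf P_{\rm II}(\mathcal H)$ for all $p$ and $q$.*

The proof is in Appendix A.4. Only the edge observations are strengthened in this comparison. The node observations are the same on both sides.

**Remark 1.** Take $F=e^{\beta u}$ and let $p\to\frac12$. The first-order terms give
$$\mathbb E\max_y\big[u(y)+\langle\varepsilon,b(y)\rangle\big]\ \ge\ \mathbb E\max_y\big[u(y)+\langle\varepsilon,a(y)\rangle\big]$$
whenever $d_b\ge150\,d_a$, where $\varepsilon$ is a vector of uniform signs. This limiting case is close to the results of Liu and Zadik (2026), and we do not claim it as new.

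### 4.2 Exact Monotonicity

In two cases the constant can be removed. For nonnegative weights $w$ on the pairs of nodes, let $\operatorname{cut}_w(S)$ be the total weight of the pairs separated by $S$. Let $\mathsf P^{\rm Poi}(w,F)$ be the mean of $\mathsf P(\mathcal G,F)$ when each pair $e$ receives an independent Poisson$(w_e)$ number of edges.

**Theorem 4.** *Fix $p\in(0,\frac12)$.*

*(a) If $\mathcal H$ is routable in $\mathcal G$, then $\mathsf P(\mathcal G,F)\ge\mathsf P(\mathcal H,F)$ for every $F$.*

*(b) We have $\mathsf P^{\rm Poi}(w,F)\ge\mathsf P^{\rm Poi}(w',F)$ for every $F$ if and only if $\operatorname{cut}_w(S)\ge\operatorname{cut}_{w'}(S)$ for every $S$.*

Both parts use the fact that the value of one more observation depends on just two labelings (Appendix A.5). Part (b) adapts the interpolation argument that Bayati et al. (2013) used for maximum cuts. It shows that the failure in Theorem 1 comes from fixing the number of observations on each pair.

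### 4.3 Minimax Bounds

We now compare $\mathcal G$ with graphs whose success probability is explicit.

**Corollary 2 (Upper Bound).** *For every graph $\mathcal G$ and every node $r$,*
$$\mathsf P_{\rm I}(\mathcal G)\le\prod_{i\ne r}\big(1-f_1(\Delta_i)\big),\qquad \mathsf P_{\rm II}(\mathcal G)\le\prod_{i=1}^n\big(1-f_2(\Delta_i)\big).$$

*Proof.* Consider the star that joins $r$ to each $i\neq r$ by $\Delta_i$ parallel edges. The graph $\mathcal G$ is routable in this star, by sending each edge through $r$. On the star, the products $y_iy_r$ form independent one-bit problems. Theorem 4(a) gives the first bound.

For the second bound, add an isolated node $0$ and let the weights $F_c$ vanish unless $y_0=1$. Route every edge through $0$ in the same way, and sum over $c$. ∎

**Corollary 3 (Lower Bound).** *Let $k=\lfloor\phi_{\mathcal G}/(2C_p)\rfloor$. Then*
$$\mathsf P_{\rm I}(\mathcal G)\ge\big(1-f_1(k)\big)^{n-1},\qquad \mathsf P_{\rm II}(\mathcal G)\ge(1-q)\big(1-f_2(k)\big)^{n-1}.$$

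*Proof.* Let $\mathcal H$ be the chain with $k$ parallel edges between consecutive nodes. Its cuts are at most $2k\min(|S|,n-|S|)$, so $\mathcal G$ $C_p$-dominates $\mathcal H$. On the chain, decode the nodes in order, treating each decoded label as correct. Start from $y_1=1$ in Regime I and from $c_1$ in Regime II. This succeeds with the stated probabilities, and Theorem 3 applies. ∎

**Comparison to Earlier Bounds.** The Assouad bounds of Lee et al. keep one factor of the products in Corollary 2. The first product is attained by stars with arbitrary edge multiplicities. Its analogue for erased edges is the reliability bound of Lomonosov and Polesskii (1971). The union bound in Theorem 2 of Lee et al. has a better constant than Corollary 3 when recovery is very likely. It is vacuous when $\phi_{\mathcal G}(1-2p)^2\le\log n$.

**Tightness.** For a $d$-regular expander with $\phi_{\mathcal G}\ge\kappa d$, the two corollaries give
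$$\big(1-f_1(\lfloor\kappa d/300\rfloor)\big)^{n-1}\ \le\ \mathsf P_{\rm I}(\mathcal G)\ \le\ \big(1-f_1(d)\big)^{n-1}.$$
The two sides differ by a constant factor in the degree, whereas the conditions of Lee et al. differ by a logarithmic factor. The order of the threshold on expanders was already known (Abbe et al., 2014; Chen et al., 2016). The bounds here hold for every $n$ and $p$, including when the success probability is exponentially small.

## 5 Concluding Remarks

The optimal probability of exact recovery is not monotone in the cuts of the graph. It is monotone up to a universal factor in the cuts, and it is exactly monotone under routing and under Poisson sampling.

We have not determined the best factor. The value 150 is not optimized. Theorem 1 excludes the factor one, but its example has some equal cuts, so it leaves open whether every factor above one suffices for graphs. Our results also concern optimal estimators only. It would be interesting to know whether the semidefinite relaxation of Bello and Honorio (2019) obeys a similar comparison, perhaps with spectral domination in place of cut domination.

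## A Supplementary Material

### A.1 Preliminaries

Fix a map $a:\mathcal Y\to\{-1,1\}^m$ and a weight function $F\not\equiv0$. We discard the points where $F$ vanishes and put $u=\log F$. For $t\in[0,1]$, let
$$W^t_y(x)=\prod_{e=1}^m\frac{1+t\,x_ea_e(y)}2,\qquad W_y=W_y^\theta .$$
For a distribution $\mu$ on $\mathcal Y$ and $s\ge0$, define
$$L_{a,\mu}(s):=\min\big\{I(y;y')+s\,\mathbb E\,d_a(y,y')\big\},$$
where the minimum is over all pairs $(y,y')$ whose marginals both equal $\mu$. This is the Lagrangian form of the self-coupling rate–distortion function of Liu (2025). It is nondecreasing in $s$, and it depends on $a$ and $s$ only through $s\,d_a$.

Let $y\sim\mu$ and $X\sim W_y^t$, and write $I(t)=I(y;X)$. The first lemma is a form of the lower bound of Haussler and Opper (1997).

**Lemma 1.** *For $0\le t<1$, we have $I(t)\ge L_{a,\mu}\big(-\frac12\log(1-t^2)\big)$.*

*Proof.* Given $X$, let $y'$ be an independent sample from the posterior. Then $y'\sim\mu$, and
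$$I(y;X)=I(y;X,y')=I(y;y')+I(y;X\mid y').$$
Let $Q$ be the law of $X$ given $(y,y')$. The last term equals $\mathbb E\,\mathrm{KL}(Q\|W^t_{y'})$. Exchanging $y$ and $y'$ shows that it also equals $\mathbb E\,\mathrm{KL}(Q\|W^t_y)$. By Jensen's inequality,
$$\tfrac12\mathrm{KL}(Q\|W^t_y)+\tfrac12\mathrm{KL}(Q\|W^t_{y'})\ge-\log\sum_x\sqrt{W^t_y(x)W^t_{y'}(x)}=-\tfrac12\log(1-t^2)\,d_a(y,y').$$
Taking expectations proves the claim. ∎

The next two lemmas are the core of the paper. In both, $T$ and $\eta$ are as in (2).

**Lemma 2.** *For every distribution $\mu$ on $\mathcal Y$,*
$$\log\mathsf P(a,F)\ge\mathbb E_\mu u+\mathbb E\,L_{a,\mu}(\eta).$$

*Proof.* For $z\in\mathbb R^m$, define
$$\Phi_y(z)=\max_{y'}\Big[u(y')-2\beta\sum_{e:\,a_e(y')\ne a_e(y)}z_e\Big].$$
Let $y\sim\mu$, and let $\xi_1,\dots,\xi_m$ be independent signs of mean $t$, independent of $y$. Put $X_e=a_e(y)\xi_e$, so that $X\sim W_y^t$. Let $\Gamma(t)=\mathbb E\,\Phi_y(\xi)$. The choice $y'=y$ shows that $\Gamma(1)\ge\mathbb E_\mu u$.

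*Step 1: change of measure.* Take $t=\theta$, and let $\nu$ be the law of $X$. We have
$$\max_{y'}\log\big(F(y')W_{y'}(X)\big)=\log W_y(X)+\Phi_y(\xi).$$
Jensen's inequality therefore gives
$$\log\mathsf P(a,F)=\log\mathbb E\,\frac{\max_{y'}F(y')W_{y'}(X)}{\nu(X)}\ge I(\theta)+\Gamma(\theta).\tag{3}$$

*Step 2: the derivative of $\Gamma$.* Fix $t\in(0,1)$. Let $X_{-e}$ be $X$ without coordinate $e$, and let $m_e=\mathbb E[a_e(y)\mid X_{-e}]$. Let $\xi^{e\to v}$ be $\xi$ with coordinate $e$ replaced by $v$. With $U$ an independent uniform variable on $[-1,1]$,
$$\Gamma'(t)=\sum_e\tfrac12\,\mathbb E\big[\Phi_y(\xi^{e\to1})-\Phi_y(\xi^{e\to-1})\big]=\sum_e\mathbb E\,\partial_e\Phi_y(\xi^{e\to U}).$$
Let $\hat y$ be the first maximizer in $\Phi_y(\xi^{e\to U})$, in a fixed ordering of $\mathcal Y$. Almost surely, the partial derivative equals $-2\beta$ if $a_e(\hat y)\ne a_e(y)$, and $0$ otherwise.

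Up to a term that does not depend on $y'$, the expression maximized in $\Phi_y(z)$ is
$$u(y')+\beta\sum_f z_fa_f(y)a_f(y').$$
Hence $\hat y$ is a function of $X_{-e}$ and $Ua_e(y)$. Since $U$ is symmetric, $Ua_e(y)$ is independent of $(y,X_{-e})$. So $a_e(\hat y)$ is a randomized estimate of $a_e(y)$ from $X_{-e}$, and its error probability is at least the Bayes error $\frac12\mathbb E(1-|m_e|)$. Therefore
$$-\Gamma'(t)\ge\beta\sum_e\mathbb E(1-|m_e|).\tag{4}$$

*Step 3: the derivative of $I$.* Give each coordinate its own parameter $t_e$. Let $\chi(v)$ be $\log2$ minus the entropy of a sign with mean $v$, so that $\chi'=\operatorname{artanh}$. By the chain rule,
$$I(y;X)=I(y;X_{-e})+\mathbb E\big[\chi(t_e)-\chi(t_em_e)\big].$$
Neither $I(y;X_{-e})$ nor the law of $m_e$ depends on $t_e$. Summing the partial derivatives gives
$$I'(t)=\sum_e\mathbb E\big[\operatorname{artanh}t-|m_e|\operatorname{artanh}(t|m_e|)\big]\ge0.$$
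On $[0,1]$, the derivative of $v\mapsto v\operatorname{artanh}(tv)$ is at most $\operatorname{artanh}t+t/(1-t^2)\le2t/(1-t^2)$. Hence
$$I'(t)\le\frac{2t}{1-t^2}\sum_e\mathbb E(1-|m_e|).\tag{5}$$

*Step 4: integration.* By (4) and (5), $-\Gamma'(t)\ge\tau(t)I'(t)$. We integrate over $(\theta,1)$ and use (3):
$$\log\mathsf P(a,F)\ge\mathbb E_\mu u+I(\theta)+\int_\theta^1\mathbb P(T>t)\,I'(t)\,dt=\mathbb E_\mu u+\mathbb E\,I(T).$$
Lemma 1 finishes the proof. ∎

**Lemma 3.** *Let $X$ have the law $\nu(x)=\max_yF(y)W_y(x)/\mathsf P(a,F)$. Given $X$, let $y$ be uniform among the maximizers of $F(y)W_y(X)$, and let $\mu$ be the law of $y$. Then*
$$\log\mathsf P(a,F)\le\mathbb E_\mu u+\mathbb E\,L_{a,\mu}(C_p\eta).$$

*Proof.* Write $L=L_{a,\mu}$. Almost surely, $\mathsf P(a,F)=F(y)W_y(X)/\nu(X)$. Thus
$$\log\mathsf P(a,F)=\mathbb E_\mu u+A,\qquad A:=\mathbb E\log\frac{W_y(X)}{\nu(X)},$$
and we must show that $A\le\mathbb E\,L(C_p\eta)$.

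*Step 1: a chain of approximations.* Given $\sigma_0,\dots,\sigma_J\ge0$, put $y_{J+1}=y$ and build a Markov chain
$$X\to y_{J+1}\to y_J\to\dots\to y_0$$
in which $(y_{j+1},y_j)$ is an optimal pair for $L(\sigma_j)$. Every $y_j$ has law $\mu$. Define
$$R_j=I(y_{j+1};y_j),\qquad D_j=\mathbb E\,d_a(y_{j+1},y_j),\qquad A_j=\mathbb E\log\frac{W_{y_j}(X)}{\nu(X)},$$
so that $R_j+\sigma_jD_j=L(\sigma_j)$. Let $Q_j$ be the law of $X$ given $y_j$. For $0\le j\le J$, data processing gives
$$0\le\mathbb E\,\mathrm{KL}(Q_j\|W_{y_j})=I(X;y_j)-A_j\le R_j-A_j.\tag{6}$$
One coordinate changes a log-likelihood by at most $2\beta$, so
$$A\le A_J+2\beta D_J.\tag{7}$$

*Step 2: one scale.* Take $J=0$ and $\sigma_0=2\beta$. Then (6) and (7) give $A\le L(2\beta)$. Since $\eta\ge\log\cosh\beta$, this proves the lemma with the constant $2\beta/\log\cosh\beta$. That constant decreases in $\beta$ and is below 9 at $\beta=\frac12$. It remains to prove the lemma with the constant 150 when $\beta<\frac12$.

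*Step 3: many scales.* Let $J\ge1$ be the integer with $2^J\beta<1\le2^{J+1}\beta$, and take $\sigma_j=4^{j+1}\beta^2$. For $\gamma>1$ and $v,v'\in\mathcal Y$,
$$\log\sum_xW_v(x)^\gamma W_{v'}(x)^{1-\gamma}=d_a(v,v')\log\frac{\cosh((2\gamma-1)\beta)}{\cosh\beta}\le2\gamma(\gamma-1)\beta^2d_a(v,v'),$$
because $(\log\cosh)'(x)\le x$ for $x\ge0$.

Fix $1\le j\le J$ and set $\gamma=2^j$. Given $(y_j,y_{j-1})$, the law of $X$ is $Q_j$. We apply the Donsker–Varadhan inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|W)+\log\mathbb E_We^g$ with
$$Q=Q_j,\qquad W=W_{y_j},\qquad g=(\gamma-1)\log(W_{y_j}/W_{y_{j-1}}).$$
Averaging and using (6), we get
$$(\gamma-1)(A_j-A_{j-1})\le R_j-A_j+2\gamma(\gamma-1)\beta^2D_{j-1}.$$
Put $M_j=A_j+2^{j+2}\beta^2D_j$. The last inequality says that $A_j\le(1-2^{-j})M_{j-1}+2^{-j}R_j$. Adding $2^{j+2}\beta^2D_j=2^{-j}\sigma_jD_j$ to both sides gives
$$M_j\le(1-2^{-j})M_{j-1}+2^{-j}L(\sigma_j).$$
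Also, $M_0\le L(\sigma_0)$ by (6), and $A\le M_J$ by (7) and the choice of $J$. Therefore
$$A\le\sum_{j=0}^J\pi_jL(\sigma_j),\qquad \pi_j=2^{-j}\prod_{i=j+1}^J(1-2^{-i}).$$
The weights $\pi_j$ sum to one, since each step is a convex combination. So $A\le\mathbb E\,L(\sigma_N)$ for a random index $N\in\{0,\dots,J\}$ with $\mathbb P(N\ge j)\le2^{1-j}$.

*Step 4: comparing the two averages.* For $0\le j\le J$, let $t_j=2^{j+1}\beta/\sqrt{75}$, so that $t_j^2<4/75$. If $T\ge t_j$, then $150\eta\ge75T^2\ge\sigma_j$. When $t_j\le\theta$, this event has probability one. Otherwise its probability is at least
$$\tau(t_j)=\frac{(1-t_j^2)\sqrt{75}}{2^{j+2}}\ge\frac{71}{\sqrt{75}}\cdot2^{-j-2}>2^{1-j}.$$
In both cases $\mathbb P(150\eta\ge\sigma_j)\ge\mathbb P(N\ge j)$. Thus $150\eta$ stochastically dominates $\sigma_N$. Since $L$ is nondecreasing, $A\le\mathbb E\,L(150\eta)$. ∎

### A.2 Proof of Theorem 1

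**The four-node example.** Number the nodes along the cycle. A single node has cut 4 in $\mathcal G_0$ and 3 in $\mathcal H_0$. The sets $\{1,2\}$, $\{1,4\}$ and $\{1,3\}$ have cuts 4, 4 and 8 in $\mathcal G_0$, and 4 in $\mathcal H_0$. So $\mathcal G_0$ 1-dominates $\mathcal H_0$.

Call two edge sets equivalent if their symmetric difference is a cut. The *weight* of an equivalence class is the size of its smallest member. For a connected graph, each class has $2^{n-1}$ members. With $\rho=p/(1-p)$, formula (1) becomes
$$\mathsf P_{\rm I}=(1-p)^{|\mathcal E|}\sum_{\text{classes}}\rho^{\text{weight}}.$$

The graph $\mathcal H_0$ has eight classes. The empty set and the six single edges lie in distinct classes, because a nonempty cut has at least three edges. A pair of disjoint edges is not a cut, and it does not become one when an edge is added or removed. It therefore lies in the last class, which has weight 2. Using $(1-p)(1+\rho)=1$,
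$$\mathsf P_{\rm I}(\mathcal H_0)=(1-p)^6(1+6\rho+\rho^2)=(1-p)^8(1+8\rho+14\rho^2+8\rho^3+\rho^4).$$

For an edge set of $\mathcal G_0$, let $B$ be the set of double edges from which it contains exactly one copy. Given $B$, each double edge has two possible states. Adding a cut preserves $B$ and switches the states of an even number of double edges, and every even set of double edges arises in this way. So each $B$ gives two classes. Both have weight $|B|$ if $B\ne\emptyset$, and they have weights 0 and 2 if $B=\emptyset$. Hence
$$\mathsf P_{\rm I}(\mathcal G_0)=(1-p)^8\big(2(1+\rho)^4-1+\rho^2\big)=(1-p)^8(1+8\rho+13\rho^2+8\rho^3+2\rho^4).$$
The difference is $(1-p)^8\rho^2(1-\rho^2)=p^2(1-p)^4(1-2p)$.

**Simple graphs.** Let $N\ge7$ be prime, and replace each of the four nodes by a group of $N$ nodes indexed by $\mathbb Z_N$. In $\mathcal G_N$, each group is a complete graph. In $\mathcal H_N$, each group is a complete graph without the three Hamilton cycles of steps 1, 2 and 3. Between the groups, place distinct edges according to $\mathcal G_0$ and $\mathcal H_0$ respectively.

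If $S$ splits no group, the cuts compare as before. If $S$ splits a group, the three cycles contribute at least six edges to its cut in $\mathcal G_N$, while $\mathcal H_N$ has only six edges between groups. So $\mathcal G_N$ 1-dominates $\mathcal H_N$.

If the labels in each group are revealed up to sign, the two problems reduce to those on $\mathcal G_0$ and $\mathcal H_0$. Each group has Cheeger constant at least $N/2-6$. By the union bound, its internal edges determine its labels up to sign with error probability at most
$$\sum_{1\le k\le N/2}\binom Nk\big(2\sqrt{p(1-p)}\big)^{(N/2-6)k},$$
which tends to zero as $N\to\infty$. Thus $\mathsf P_{\rm I}(\mathcal G_N)\to\mathsf P_{\rm I}(\mathcal G_0)$ and $\mathsf P_{\rm I}(\mathcal H_N)\to\mathsf P_{\rm I}(\mathcal H_0)$. For large $N$, both graphs are connected and the strict inequality holds.

Finally, glue $\ell$ copies of each graph at one common node. Cuts add over the copies, so domination is preserved. Success probabilities multiply, so their ratio exceeds $K$ for large $\ell$. ∎

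### A.3 Proof of Theorem 2

Take $\mathcal Y=\{y:y_1=1\}$, which is a group under coordinatewise multiplication. Let $F=F_0$, and let $a_e(y)=y_iy_j$ for an edge $e$ with endpoints $i,j$. Then
$$d_a(y,y')=\operatorname{cut}_{\mathcal G}(\{i:y_i\ne y_i'\}).\tag{8}$$
The joint law in Lemma 3 is invariant under $(X,y)\mapsto(Xa(g),yg)$ for each $g\in\mathcal Y$. So its marginal $\mu$ is uniform.

For a pair $(y,y')$ with uniform marginals, let $S=\{i:y_i\ne y_i'\}$. Then $I(y;y')=\log|\mathcal Y|-H(S\mid y)$. The Gibbs variational principle gives
$$I(y;y')+s\,\mathbb E\,d_a(y,y')\ \ge\ \log|\mathcal Y|-H(S)+s\,\mathbb E\operatorname{cut}_{\mathcal G}(S)\ \ge\ \log|\mathcal Y|-\log Z_{\mathcal G}(s).$$
Equality holds when $S$ is independent of $y$ and has probabilities proportional to $e^{-s\operatorname{cut}_{\mathcal G}(S)}$. Since $u=-\log|\mathcal Y|$, we obtain
$$\mathbb E_\mu u+L_{a,\mu}(s)=-\log Z_{\mathcal G}(s).$$
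Lemmas 2 and 3 now give the two bounds. ∎

### A.4 Proof of Theorem 3

The case $F\equiv0$ is trivial. Otherwise, let $\mu$ be the distribution that Lemma 3 associates with $a$. The hypothesis gives $L_{b,\mu}(s)\ge L_{a,\mu}(C_ps)$ for all $s\ge0$. Applying Lemma 3 to $a$ and Lemma 2 to $b$,
$$\log\mathsf P(a,F)\le\mathbb E_\mu u+\mathbb E\,L_{a,\mu}(C_p\eta)\le\mathbb E_\mu u+\mathbb E\,L_{b,\mu}(\eta)\le\log\mathsf P(b,F).$$
The statements for graphs follow from (8) and (1). ∎

### A.5 Proof of Theorem 4

**Part (a).** Adding an edge cannot decrease $\mathsf P$, because a sum of maxima is at least the maximum of the sums. It is therefore enough to show that $\mathsf P$ does not decrease when an edge $ij$ is replaced by a path of new edges from $i$ to $j$. Doing this for each edge of $\mathcal H$ produces a subgraph of $\mathcal G$.

Fix the values $x$ of all other observations, and put $F_x(y)=F(y)\mathbb P(x\mid y)$. Let $y^+$ and $y^-$ maximize $F_x$ subject to $y_iy_j=1$ and $y_iy_j=-1$ respectively. Call the two maxima $M^+$ and $M^-$. With the edge $ij$, the contribution of $x$ to $\mathsf P$ is
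$$\max\{(1-p)M^+,pM^-\}+\max\{pM^+,(1-p)M^-\}.\tag{9}$$

The edge products along the path multiply to $y_iy_j$. Hence some edge $f$ of the path has different products under $y^+$ and $y^-$. In the contribution of $x$ with the path, restrict the maximum to $\{y^+,y^-\}$ and ignore the path observations other than the one on $f$. These steps cannot increase the contribution, and they leave exactly (9). Summing over $x$ proves (a).

**Part (b).** Suppose that $\operatorname{cut}_w(S)\ge\operatorname{cut}_{w'}(S)$ for all $S$. We first show that every graph $\mathcal G$ satisfies
$$\sum_e(w_e-w_e')\big[\mathsf P(\mathcal G+e,F)-\mathsf P(\mathcal G,F)\big]\ge0,\tag{10}$$
where the sum is over all pairs of nodes.

Fix the observations $x$ on $\mathcal G$, and let $\hat y$ maximize $F_x$, with value $M$. For a pair $e=ij$, let $M_e$ be the maximum of $F_x(y)$ subject to $y_iy_j\ne\hat y_i\hat y_j$. By (9), one more observation on $e$ raises the contribution of $x$ by
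$$\max\{(1-p)M_e-pM,\,0\}=(1-p)\int_{pM/(1-p)}^\infty\mathbf 1[M_e>v]\,dv.$$
For a fixed $v$, call $i$ and $j$ equivalent if $y_i\hat y_i=y_j\hat y_j$ for every $y$ with $F_x(y)>v$. This is an equivalence relation, and $M_e>v$ exactly when $e$ joins two different classes. Hence
$$\sum_e(w_e-w_e')\mathbf 1[M_e>v]=\frac12\sum_{\text{classes }S}\big(\operatorname{cut}_w(S)-\operatorname{cut}_{w'}(S)\big)\ge0.$$
Integrating over $v$ and summing over $x$ gives (10).

For a bounded function $h$ and a Poisson$(\lambda)$ variable $N$, we have $\frac{d}{d\lambda}\mathbb E\,h(N)=\mathbb E[h(N+1)-h(N)]$. The derivative of $\mathsf P^{\rm Poi}(w'+t(w-w'),F)$ in $t\in(0,1)$ is therefore an average of the left side of (10). It is nonnegative, which proves sufficiency.

For necessity, let $F$ be uniform on two labelings that differ exactly on a nonempty set $S$. Then $\mathsf P^{\rm Poi}(w,F)=1-\mathbb E f_1(N)$, where $N$ is Poisson with mean $\operatorname{cut}_w(S)$. This is strictly increasing in $\operatorname{cut}_w(S)$, because $f_1$ is nonincreasing and $f_1(1)<f_1(0)$. ∎
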